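# Phase Retrieval for Sparse Signals: How Sparse Can a Second Solution Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal made of $N$ Dirac deltas is collision-free if the differences of its locations are distinct. The known uniqueness conditions for recovering such a signal from its Fourier magnitude compare it with other signals of at most $N$ deltas. Since $N$ is seldom known, we ask: *how many deltas may we allow before a second solution appears?*

We answer in terms of the rank $\rho$ of the support, the number of rationally independent differences between its locations. For every collision-free signal, with arbitrary nonzero coefficients, each nonequivalent finitely supported solution has at least $\rho^2/2-O(\rho^{5/3})$ deltas. This exceeds $N$ once $\rho$ is larger than about $\sqrt{2N}$. The constant $1/2$ is optimal: for every $\rho\ge2$ we construct a collision-free signal with $N=2\rho$ deltas and a second solution with $\rho(\rho+3)/2$ deltas. For $N=2\rho\ge32$, this number is exactly the minimum. If all $h$-fold sums of locations are distinct and $N\le\rho^2/8$, the lower bound rises to order $\rho^{1+\lfloor h/2\rfloor}$, and this order is again attained with $N=2\rho$.

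## I. Introduction

Phase retrieval (PR) is the recovery of a signal from the magnitude of its Fourier transform, or equivalently from its autocorrelation function (ACF). In speckle imaging and channel estimation, the signal is a finite sum of deltas. Ranieri, Chebira, Lu and Vetterli [1] proposed the absence of *collisions* in the ACF as a uniqueness condition for such signals, in one or more dimensions.

Their argument compares two collision-free supports, which necessarily have the same size. A signal with more deltas can nevertheless produce the same ACF, because colliding terms can merge or cancel. The data therefore do not reveal the number of deltas. A uniqueness statement needs a sparsity budget, and one would like that budget to be as generous as possible.

In this paper, we determine the largest safe budget as a function of the rank $\rho$ of the support: it is $(1/2+o(1))\rho^2$. In particular, a collision-free signal whose support affinely spans $\mathbb R^D$ is the only solution with fewer than $D^2/2-O(D^{5/3})$ deltas. In every dimension $D\ge2$, some such signal has a second solution with $D(D+3)/2$ deltas. The result also applies on the line, where the rank counts the degrees of freedom of the locations.

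Section II states the problem and Section III reviews related work. Section IV presents the example and the lower bounds, which are proved in the Appendix.

## II. Problem Statement

### A. Sparse signals and their rivals

A *sparse signal* is a finite sum $f=\sum_x f(x)\delta_x$, with locations $x\in\mathbb R^D$ and complex coefficients. We write

- $\|f\|_0$ for the number of deltas with a nonzero coefficient,
- $fg$ for the convolution of $f$ and $g$,
- $f^*=\sum_x\overline{f(x)}\,\delta_{-x}$ for the conjugate reflection.

Two signals have the same Fourier magnitude exactly when $ff^*=gg^*$. They are *equivalent* if $g=c\,\delta_xf$ or $g=c\,\delta_xf^*$ with $|c|=1$. For real signals, this is the equivalence used in [1].

**Definition 1 (Rival).** A *rival* of $f$ is a sparse signal $g$ that satisfies $gg^*=ff^*$ and is not equivalent to $f$.

**Definition 2 (Collision-free).** A signal is *collision-free of order $h\ge2$* if distinct multisets of $h$ points of its support have distinct sums. Order 2 says that all nonzero differences are distinct, and we then simply say *collision-free*. Order $h$ implies all lower orders.

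A collision-free signal with $N$ deltas has an ACF with exactly $N^2-N+1$ deltas. Every rival therefore satisfies
$$\|g\|_0\ge N. \tag{1}$$

**Definition 3 (Rank).** The *rank* $\operatorname{rk}f$ is the dimension of the $\mathbb Q$-vector space spanned by the differences of the locations of $f$.

The rank is at least the affine dimension of the support and at most $N-1$.

**Problem 1.** Find the smallest number of deltas in a rival of a collision-free signal of rank $\rho$.

### B. Signals as polynomials

The locations of finitely many sparse signals generate a group isomorphic to $\mathbb Z^n$. We may thus regard the signals as Laurent polynomials in $n$ variables, and we use the two languages interchangeably. Divisibility refers to convolution, and the units are the monomials $c\,\delta_x$ with $c\neq0$.

The Newton polytope of a polynomial $H$ is the convex hull of its exponents in $\mathbb R^n$. Its dimension is $\operatorname{rk}H$. For a linear functional $w$, the *face polynomial* $H_w$ consists of the terms on which $w$ is maximal. We use two standard facts.

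**(F1)** The Newton polytope of $PQ$ is the Minkowski sum of those of $P$ and $Q$, and $(PQ)_w=P_wQ_w$. This is due to Ostrowski.

**(F2)** Let $H=US\ne0$ have rank $d$, and let $U$ have rank $r$. Translate $U$ into an $r$-dimensional rational subspace $W$, and split $S$ along the cosets of $W$. This writes $H$ as a sum of at least $d+1-r$ nonzero multiples of $U$, one for each coset that its support meets. We call them *blocks*. Each block has rank $r$, so
$$\|H\|_0\ge(r+1)(d+1-r).\tag{2}$$

## III. Literature Review

### A. Uniqueness under a sparsity constraint

The one-dimensional result of [1] rests on the theorem of Bekir and Golomb [2]. According to that theorem, sets with distinct differences are determined by those differences, apart from a two-parameter family of six-point sets that contains Bloom's example [3]. The multi-dimensional statement of [1] lists no exception. However, taking the two parameters to be independent vectors produces a six-point exception in the plane as well.

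Ohlsson and Eldar [4] derived conditions for recovery from finitely many samples. Beinert and Plonka [5], and Beinert and Rezaei [6], gave constructive results under additional assumptions on the coefficients. These works do not quantify the distance in sparsity to the next solution. Hayes [7] and Jaganathan, Oymak and Hassibi [8] proved uniqueness for generic coefficients, whereas our bounds hold for all coefficients.

### B. Factorization

Rosenblatt and Seymour [9] showed that every ambiguity comes from reflecting a factor. See [10] for recent constructions of this type. We recall the short argument.

**Proposition 1 ([9]).** *If $g$ is a rival of $f$, then $f=PQ$ and $g=\mu PQ^*$ for a monomial $\mu$, where $P\nmid P^*$ and $Q\nmid Q^*$.*

*Proof.* In a Laurent polynomial ring containing both signals, write $f=PQ$ and $g=PR$ with $Q,R$ coprime. From $QQ^*=RR^*$ we get $Q\mid R^*$ and $R\mid Q^*$, so $R=\mu Q^*$. If $Q\mid Q^*$, then also $Q^*\mid Q$, and $g$ is a monomial times $f$. If $P\mid P^*$, then $g$ is likewise a monomial times $f^*$. In both cases the monomial has modulus one, so $g$ is equivalent to $f$. ∎

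An irreducible signal thus has no rival. A criterion of Schinzel gives irreducibility when the rank exceeds roughly half the number of terms (see [11]). Below that rank, we know of no earlier superlinear bound on the size of a rival that holds for all coefficients. Our proofs use neither this criterion nor [2].

## IV. Sparsity of a Second Solution

### A. An example in every dimension

Let $e_1,\dots,e_\rho\in\mathbb R^D$ be linearly independent over $\mathbb Q$. Put $v_1=0$, $v_i=e_i$ for $i\ge2$, and $z=\delta_{e_1}$. For distinct positive integers $n_1,\dots,n_\rho$, define
$$f=\sum_{i=1}^\rho\delta_{v_i}\big(1-(2z)^{n_i}\big),\qquad g=\frac{z-2}{1-2z}\,f.\tag{3}$$

**Theorem 1.** *Let $\rho\ge2$. The real signal $f$ in (3) is collision-free, has $2\rho$ deltas and has rank $\rho$. The signal $g$ is a rival with $\sum_i(n_i+1)$ deltas. In particular:*

1. *For $n_i=i$, the rival has $\rho(\rho+3)/2$ deltas.*
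2. *For every $h\ge2$, with $s=\lfloor h/2\rfloor$, the $n_i$ can be chosen so that $f$ is collision-free of order $h$ and $\|g\|_0\le(h+1)2^s\rho^{s+1}$.*

The proof is in Appendix A. The smallest instance, with $y=\delta_{e_2}$, is
$$f=1-2z+y(1-4z^2),\qquad g=-2+z+y(-2-3z+2z^2).$$

Positivity of $f$ does not remove the ambiguity. Taking $n_i=2i-1$ and replacing $z$ by $-z$ gives a positive $f$ with a signed rival of $\rho(\rho+1)$ deltas.

### B. Lower bound: a factor of low rank

In (3), a single filter acts on many blocks. The absence of collisions forces the blocks to have different lengths, and the filter fills each of them in. The next result shows that no other choice of filter and blocks is cheaper.

**Proposition 2.** *Let $U,V$ be nonzero polynomials supported in a rational subspace $W$, with $U\nmid V$. Let $f=US$ and $g=VS$. Assume that $f$ is collision-free and that its support meets $k$ cosets of $W$. Then:*

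1. *$\|g\|_0\ge k(k+1)/2$.*
2. *If $V=U^*$, then $\|g\|_0\ge k(k+3)/2$.*
3. *If $f$ is collision-free of order $2s$, then $\|g\|_0\ge k^{s+1}/(4s\cdot s!)$.*

The proof, in Appendix B, follows the infinite impulse response of $V/U$. Its $j$-th echo can be cancelled in at most $j$ blocks.

### C. Lower bound: arbitrary factors

Proposition 2 is useful when one factor has much smaller rank than $f$. We now show that sufficiently sparse products always have such a factor, however many terms cancel. This step needs no assumption on collisions.

**Proposition 3.** *If $H=PQ\neq0$ has rank $d$ and $\|H\|_0\le d^2/8$, then $P$ or $Q$ has rank $r<d/2$. This rank satisfies $r+1<2\|H\|_0/d$.*

Together, Propositions 2 and 3 limit the number of multiples of one polynomial that fit inside a collision-free set.

**Proposition 4.** *Suppose that $j+1$ nonzero multiples of a polynomial of rank $n\ge1$ have pairwise disjoint supports inside a collision-free set of $N$ points. Then $N\ge jn^2/8$.*

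The proofs are in Appendices C–E. Proposition 4 is what gives the optimal constant in our main result, for every $N$.

**Theorem 2.** *Let $f$ be collision-free, with $N$ deltas and rank $\rho$. Let $g$ be a rival with $M$ deltas.*

1. *For an absolute constant $C$,*
$$M\ge\tfrac12\rho^2-C\rho^{5/3}.$$
2. *If $N\le\rho^2/8$, then $N\ge2\rho$ and $M\ge\kappa(\kappa+3)/2$, where $\kappa=\rho+2-2N/\rho$.*
3. *If $N\le\rho^2/8$ and $N<3(\rho-1)$, then $M\ge\rho(\rho+3)/2$.*

The proof is in Appendix F. By Theorem 1, the answer to Problem 1 is $(1/2+o(1))\rho^2$, and part 3 is exact for $N=2\rho\ge32$.

In [1], the exceptional supports on the line form a two-dimensional set. We can describe how this set grows with the budget. Let $\mathcal E(N,M)\subset\mathbb R^{N-1}$ consist of the collision-free supports $(0,x_2,\dots,x_N)$ that carry some signal having a rival with at most $M$ deltas.

**Corollary 1.** *Uniformly in $N$, the Hausdorff dimension of $\mathcal E(N,M)$ is at most $(\sqrt2+o(1))\sqrt M$ as $M\to\infty$. For even $N\ge32$, it equals $N/2$ if $M\ge N(N+6)/8$, and is at most $N/2-1$ otherwise.*

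The largest exceptional families therefore appear exactly at the budget $N(N+6)/8$.

### D. Collisions of higher order

A stronger condition on the support raises the exponent.

**Theorem 3.** *Let $f$ be collision-free of order $h\ge2$, with rank $\rho$ and $N\le\rho^2/8$ deltas. Put $s=\lfloor h/2\rfloor$. Then every rival has at least*
$$\frac{(3\rho/4)^{s+1}}{4s\cdot s!}$$
*deltas.*

The proof is in Appendix F. By Theorem 1, the exponent $s+1$ is optimal for every $h$.

## V. Conclusions

A collision-free signal of rank $\rho$ is the only solution of its PR problem with fewer than $(1/2-o(1))\rho^2$ deltas, and the constant cannot be improved. When the rank is proportional to $N$, the safe budget is thus quadratic in $N$. For signals of such rank that are collision-free of order $h$, it is at least of order $N^{1+\lfloor h/2\rfloor}$.

Theorem 2 does not improve on (1) when $\rho\le\sqrt{2N}$. This excludes, for instance, large supports on a low-dimensional integer grid. We leave open whether every rival of a collision-free signal has at least $(1/8-o(1))N^2$ deltas regardless of rank.

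## Appendix

### A. Proof of Theorem 1

The $i$-th block of $g$ is $\delta_{v_i}$ times
$$(z-2)\sum_{j=0}^{n_i-1}(2z)^j=-2-3\sum_{j=1}^{n_i-1}2^{j-1}z^j+2^{n_i-1}z^{n_i},$$
which has $n_i+1$ terms. Since $(z-2)(z-2)^*=(1-2z)(1-2z)^*$, we have $gg^*=ff^*$. Some $n_i$ is at least 2, so $g$ has more deltas than $f$ and is a rival. The differences of the locations of $f$ span the same rational space as $e_1,\dots,e_\rho$, so the rank is $\rho$.

Suppose that two multisets of $h$ locations have the same sum. Let $c_i$ and $c_i'$ be the differences of their multiplicities at $v_i+n_ie_1$ and at $v_i$. The coefficient of $e_i$ gives $c_i'=-c_i$ for $i\ge2$. The multisets have equal size, so the same holds for $i=1$. Hence
$$\sum_ic_in_i=0,\qquad\sum_i|c_i|\le h.\tag{4}$$
For $h=2$, this forces $c=0$, because the $n_i$ are distinct and positive. This proves everything except part 2.

For part 2, take a prime $q\in[\rho,2\rho]$ and put $L=q^s$. By the Bose–Chowla theorem [12], there are $q$ integers in $[0,L-1]$ whose $s$-fold sums are distinct. (For $s=1$ this is trivial.) Choose $\rho$ of them, $b_1,\dots,b_\rho$, and set $n_i=hL+b_i$.

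In (4) we have $|\sum c_ib_i|<hL$. It follows that $\sum c_i=0$ and $\sum c_ib_i=0$. The positive and negative parts of $c$ then have the same total, which is at most $s$, so $c=0$. Finally, $\sum(n_i+1)\le\rho(h+1)L\le(h+1)2^s\rho^{s+1}$. ∎

### B. Proof of Proposition 2

Embed the lattice of exponents in $\mathbb R$ by an injective homomorphism. Factoring out the lowest term of $U$ and using the geometric series, we obtain
$$V/U=\sum_{t\in T}u_t\delta_t,\qquad u_t\ne0,$$
where $T$ has finitely many elements below any bound. The set $T$ is infinite because $U\nmid V$.

Let $f_1,\dots,f_k$ be the blocks of $f$, and let $g_i=(V/U)f_i$ be the corresponding blocks of $g$. The $g_i$ have disjoint supports. After translating $V$, and with it $g$, we may write $T=\{0=t_0<t_1<\cdots\}$. Put
$$m_i=\min\operatorname{supp}f_i,\qquad A_i=\operatorname{supp}f_i-m_i,\qquad B_i=\operatorname{supp}g_i-m_i.$$
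Then $\min A_i=\min B_i=0$ and $\|g\|_0=\sum_i|B_i|$. Since $f$ is collision-free, the sets $A_i\setminus\{0\}$ are pairwise disjoint.

For $t\in T$, the coefficient of $g_i$ at $m_i+t$ is $\sum_{a\in A_i}f(m_i+a)u_{t-a}$, where $u$ is zero outside $T$. The term $a=0$ is nonzero. Therefore
$$t\in T\setminus B_i\quad\Longrightarrow\quad t-a\in T\ \text{ for some }a\in A_i\setminus\{0\}.\tag{5}$$

*Part 1.* Call a pair $(i,j)$ *covered* if $t_j-t_l\in A_i$ for some $l<j$. By disjointness, for each $j$ at most $j$ pairs $(i,j)$ are covered. By (5), an uncovered pair has $t_j\in B_i$. Hence
$$\|g\|_0\ge\sum_{j=0}^{k-1}(k-j)=k(k+1)/2.$$

*Part 2.* Widths of supports add under convolution, and $U$ and $U^*$ have the same width. Thus $\max B_i=\max A_i$. This number is positive, because $U$ is not a monomial. If it equals some $t_j$, then $j\ge1$ and $t_j-t_0\in A_i$, so $(i,j)$ is covered. The largest point of $B_i$ was therefore not counted in part 1. This adds $k$ to the bound.

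*Part 3.* For each $i$ and $t\in T\setminus B_i$, fix an element $a(t,i)$ as in (5). Define a random walk on $T$ as follows. At $t$, draw $i$ uniformly from $\{1,\dots,k\}$, independently of the past. Stop if $t\in B_i$, and otherwise move to $t-a(t,i)$.

Let $p(t)$ be the probability that the walk from $t$ makes at least $s$ moves. The sets $A_i$ and $B_i$ are bounded, so $p(t)=1$ for large $t\in T$. Start the walk at the least $t^\circ\in T$ with $p(t^\circ)\ge1/2$. After $s$ moves the walk is below $t^\circ$, so it makes $2s$ moves with probability at most $p(t^\circ)/2$. Hence the total number of moves lies in $[s,2s-1]$ with probability at least $1/4$.

A step has the form $x-m_i$, where $x$ is a nonminimal point of block $i$. If two sequences of $s$ steps have the same sum, then
$$\sum_{l=1}^s x_l+\sum_{l=1}^s m_{i'_l}=\sum_{l=1}^s x'_l+\sum_{l=1}^s m_{i_l}.$$
By the condition of order $2s$, the two sides involve the same multiset of points. Comparing the block minima, we see that the sum of $s$ steps determines the multiset of their indices.

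Fix $n\ge s$ and $t\in T$, and condition on the first $n-s$ moves. The probability of being at $t$ after $n$ moves is then at most $s!/k^s$. Consequently, the probability of making exactly $n$ moves is at most
$$\sum_{t\in T}\frac{s!}{k^s}\cdot\frac{|\{i:t\in B_i\}|}{k}\le\frac{s!\,\|g\|_0}{k^{s+1}}.$$
Summing over the $s$ values $n\in[s,2s-1]$ proves the claim. ∎

### C. Three lemmas on sparse products

**Lemma 1.** *Let $H=PQ$ have rank $d\ge2$, and let both factors have rank at least $d/2$. Then the Newton polytope of $H$ has a facet, exposed by some $w$, such that $P_w$ and $Q_w$ both have rank at least $(d-2)/2$.*

*Proof.* By (F1), each face is the sum of a $P$-face and a $Q$-face. Enlarging the face can only enlarge these summands. Let $\mathcal P$ be the set of facets whose $P$-summand has dimension at least $(d-2)/2$, and define $\mathcal Q$ similarly.

A functional exposing a facet of the polytope of $P$ exposes a proper face of the polytope of $H$. Any facet containing that face belongs to $\mathcal P$. Hence $\mathcal P\ne\emptyset$, and likewise $\mathcal Q\ne\emptyset$.

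Every face of dimension $d-2$ has a summand of dimension at least $(d-2)/2$. Any two adjacent facets therefore both lie in $\mathcal P$ or both lie in $\mathcal Q$. The adjacency graph of the facets is connected, so $\mathcal P\cap\mathcal Q\ne\emptyset$. ∎

The next lemma uses a classical result, for which see [11, Ch. 3] and [13, Sec. 2].

**Bertini–Krull theorem.** *Let $K$ be algebraically closed of characteristic zero. Let $F_0,F_1\in K[z_1,\dots,z_m]$ be coprime, with $m\ge2$ and $F_0/F_1$ nonconstant. Let $\tau$ be transcendental over $K$. If $F_0+\tau F_1$ is reducible over an algebraic closure of $K(\tau)$, then $F_0/F_1=\Phi(R)$ for some $R\in K(z_1,\dots,z_m)$ and some univariate rational function $\Phi$ over $K$ of degree at least 2.*

**Lemma 2.** *Let $H=PQ$ have rank $d$. Suppose that exactly $t$ terms of $H$ lie off some facet, where $t<\min(\operatorname{rk}P,\operatorname{rk}Q)$ and $d-t\ge2$. Then some face polynomial of $H$ is divisible by $S^2$, for a polynomial $S$ with $\operatorname{rk}S\ge d-t-1$.*

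*Proof.* Translate $H$ so that one exponent off the facet is 0. We may then assume that $H,P,Q$ are supported in the same $d$-dimensional rational space. Let $\ell$ expose the facet. Let $W$ be spanned by the exponents off the facet together with one exponent on it. Then $\dim W\le t$, and $\ell$ does not vanish on $W$.

Choose a basis consisting of a vector of $W\setminus\ker\ell$, a basis of $W\cap\ker\ell$, and $m=d-\dim W\ge d-t$ further vectors of $\ker\ell$. Scale it so that all exponents have integer coordinates. Call the three groups of variables $x$, $y$ and $z=(z_1,\dots,z_m)$. After multiplication by a power of $x$,
$$H=F(y,z)+\tau(x,y).$$
Here $F$ is the facet polynomial, $\tau\ne0$, and every term of $\tau$ involves $x$. The $z$-exponents of $F$ have affine dimension $m\ge2$.

Let $K$ be the algebraic closure of $\mathbb C(y)$. Then $\tau$ is transcendental over $K$, and $x$ is algebraic over $K(\tau)$. Neither $P$ nor $Q$ is a monomial in $z$, since their ranks exceed $\dim W$. Write $F=F_0/F_1$ in lowest terms in $K[z]$, so that $F_1$ is a monomial. The factorization $H=PQ$ shows that $F_0+\tau F_1$ is reducible over the algebraic closure of $K(\tau)$.

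By the Bertini–Krull theorem,
$$F=\frac{\Phi_0(R_0,R_1)}{\Phi_1(R_0,R_1)},$$
where $\Phi_0,\Phi_1$ are coprime binary forms of the same degree $e\ge2$, and $R_0,R_1\in K[z]$ are coprime. This fraction is in lowest terms. Every linear factor of $\Phi_1$, evaluated at $(R_0,R_1)$, is therefore a monomial.

If $\Phi_1$ had two nonproportional linear factors, the numerator would be a form in two monomials. Its exponents would be collinear, contradicting $m\ge2$. So $\Phi_1$ is a power of one linear form. It follows that $F=\varphi(R)$, where $R\in K[z^{\pm1}]$ and $\varphi$ is a polynomial of degree $e$.

The convex hull of $\operatorname{supp}R\cup\{0\}$ has dimension $m$, because the exponents of $F$ lie in its linear span. Choose a facet of this hull that misses 0, exposed by a functional $w$ of the $z$-exponents. The maximum of $w$ on $\operatorname{supp}R$ is positive. Hence
$$F_w=c\,R_w^{\,e},\qquad c\in K\setminus\{0\},$$
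and the $z$-exponents of $F_w$ have affine dimension $m-1$.

Factor $F_w$ in $\mathbb C[y^{\pm1},z^{\pm1}]$. Let $S$ be the product of its distinct irreducible factors that are not monomials in $z$. By Gauss's lemma and characteristic zero, these factors remain squarefree and pairwise coprime over $K$. Each of their multiplicities in $F_w$ is thus divisible by $e$, so $S^2\mid F_w$. Also $F_w$ divides a power of $S$ in $K[z^{\pm1}]$, so $\operatorname{rk}S\ge m-1\ge d-t-1$. ∎

The last lemma adapts the differentiation argument of Hajós for multiple roots of sparse polynomials (see [11]).

**Lemma 3.** *Let $S^2\mid H$, where $H\neq0$ and $\operatorname{rk}S=n$. For every $0\le j\le n$, some polynomial of rank $n-j$ has $j+1$ nonzero multiples with pairwise disjoint supports inside $\operatorname{supp}H$.*

*Proof.* We construct $S^{(j)}$ of rank $n-j$ and such multiples $H_0,\dots,H_j$, with the additional property $(S^{(j)})^2\mid H_0$. Start with $S^{(0)}=S$ and $H_0=H$.

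Given the construction for $j<n$, let $w$ expose a facet of the polytope of $S^{(j)}$. Let $c$ be the maximum of $w$ on $\operatorname{supp}H_0$. The map $\theta:\delta_a\mapsto w(a)\delta_a$ is a derivation, so
$$H_{j+1}=\theta H_0-cH_0$$
is divisible by $S^{(j)}$. Its support is $\operatorname{supp}H_0\setminus\operatorname{supp}(H_0)_w$. This set is nonempty by (F1), because $w$ is not constant on $\operatorname{supp}S^{(j)}$.

Now put $S^{(j+1)}=(S^{(j)})_w$, and replace each of $H_0,\dots,H_{j+1}$ by its face polynomial in direction $w$. The new supports are pairwise disjoint, and (F1) preserves the divisibility properties. ∎

### D. Proof of Proposition 3

We show by induction on $d$ that $\|H\|_0>d^2/8$ whenever both factors have rank at least $d/2$. For $d\le8$, this follows from $\|H\|_0\ge d+1$.

Let $d\ge9$. Take the facet given by Lemma 1, and let $t$ be the number of terms off it. There are three cases.

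- *One of $P_w,Q_w$ has rank less than $(d-1)/2$.* That rank equals $(d-2)/2$. By (2), $\|H_w\|_0\ge(d/2)(d/2+1)>d^2/8$.
- *Both have rank at least $(d-1)/2$, and $t\ge d/4$.* By induction, $\|H\|_0>(d-1)^2/8+d/4>d^2/8$.
- *$t<d/4$.* By Lemma 2, a face polynomial is divisible by $S^2$, where $n=\operatorname{rk}S$ satisfies $n+1>3d/4$. Apply Lemma 3 with $j=\lfloor n/2\rfloor$. Each of the resulting multiples has at least $n-j+1$ terms, so
$$\|H\|_0\ge(j+1)(n-j+1)>\frac{(n+1)^2}{4}>\frac{9d^2}{64}>\frac{d^2}{8}.$$

This completes the induction. Under the hypothesis of the proposition, some factor therefore has rank $r<d/2$. Then (2) gives $(r+1)d/2<\|H\|_0$. ∎

### E. Proof of Proposition 4

It suffices to show that no two of the multiples both have at most $n^2/8$ terms. Suppose that $SP_1$ and $SP_2$ do, where $\operatorname{rk}S=n$. Replacing each by one of its blocks from (F2), we may assume that both have rank exactly $n$. Proposition 3 then gives $\operatorname{rk}P_1,\operatorname{rk}P_2<n/4$.

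If $P_1$ and $P_2$ divided each other, the two supports would be disjoint translates of a set with at least two points. That would create a collision. We may thus assume that $P_1\nmid P_2$.

After translations, $P_1$ and $P_2$ are supported in a common rational subspace of dimension less than $n/2$. The support of $SP_1$ meets $k>n/2$ of its cosets. Proposition 2(1) gives $\|SP_2\|_0\ge k(k+1)/2>n^2/8$, a contradiction. ∎

### F. Proofs of Theorems 2 and 3 and Corollary 1

Write $f=PQ$ and $g=\mu PQ^*$ as in Proposition 1. Replacing $g$ by $g^*$ exchanges the roles of the factors, so we may assume that
$$1\le r=\operatorname{rk}Q\le\operatorname{rk}P.$$
Translate $Q$ into an $r$-dimensional rational subspace. Proposition 2 applies with $U=Q$, $V=Q^*$ and
$$k\ge\rho+1-r.\tag{6}$$

*Theorem 2(2), Theorem 2(3) and Theorem 3.* Let $N\le\rho^2/8$. Proposition 3 gives $r<\rho/2$ and
$$k>\rho+2-2N/\rho\ge3\rho/4.$$
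Parts 2 and 3 of Proposition 2 now give the bounds on $M$ in Theorem 2(2) and Theorem 3.

By (2), $N\ge(r+1)(\rho+1-r)$. The right side increases for $r\le\rho/2$. It equals $2\rho$ at $r=1$ and $3(\rho-1)$ at $r=2$. Thus $N\ge2\rho$. If $N<3(\rho-1)$, then $r=1$ and $k\ge\rho$, which proves Theorem 2(3).

*Theorem 2(1).* By adjusting $C$, we may assume that $\rho$ is large. By (1), we may also assume that $N\le\rho^2/2$. Put $b=4\rho^{2/3}$. Every nonzero polynomial $H$ supported in $\operatorname{supp}f$ has the following two properties.

(a) If $H$ has rank $d$ and a factor of rank $n\ge1$, then $(d-n)n^2\le4\rho^2$. This follows from (F2) and Proposition 4.

(b) If $S^2\mid H$, then $\operatorname{rk}S\le b-1$. Otherwise, put $n=\operatorname{rk}S$ and apply Lemma 3 with $j=\lfloor n/3\rfloor$. Proposition 4 gives
$$N\ge\frac{\lfloor n/3\rfloor(2n/3)^2}{8}\ge\Big(\frac{64}{54}-o(1)\Big)\rho^2,$$
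which is a contradiction.

Suppose first that $r<\rho/2$. By (a), $r\le\sqrt{8\rho}$. Then (6) and Proposition 2 give $M\ge(\rho-\sqrt{8\rho})^2/2$, which suffices.

Suppose now that $r\ge\rho/2$. By (a), both factors have rank at least $\rho-16\ge\rho-b$. Starting from $f$, we descend through face polynomials $H=P'Q'$, maintaining the property that both factors have rank at least $d-b$, where $d=\operatorname{rk}H$.

As long as $d\ge4b$, Lemma 1 provides a facet on which both factors have rank at least $(d-2)/2\ge b$. By (a), these ranks fall short of $d-1$ by at most $4\rho^2/b^2\le b$. The property therefore passes to the facet.

Let $t$ be the number of terms discarded in this step. If $t<d-b$, then Lemma 2 produces a square factor $S^2$ of a face polynomial with $\operatorname{rk}S>b-1$, contradicting (b). Hence $t\ge d-b$. Adding over all steps and using (1),
$$M\ge N\ge\sum_{4b\le d\le\rho}(d-b)\ge\frac{\rho^2}{2}-b\rho-16b^2=\frac{\rho^2}{2}-O(\rho^{5/3}).$$

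*Corollary 1.* A support $(0,x_2,\dots,x_N)$ of rank $\rho$ lies in a $\rho$-dimensional subspace of $\mathbb R^{N-1}$ defined over $\mathbb Q$. There are countably many such subspaces, so Theorem 2(1) gives the first claim.

Let $N\ge32$ be even. If $\rho\ge N/2$, then $N\le\rho^2/8$. By Theorem 2(2), a rival can exist only if $\rho=N/2$. By Theorem 2(3), it then has at least $N(N+6)/8$ deltas.

Conversely, Theorem 1(1) attains this number for every rationally independent choice of $e_1,\dots,e_{N/2}\in\mathbb R$. These choices have full measure in $\mathbb R^{N/2}$, and the ordered support is an injective linear function of them. ∎
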